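\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\SDP}{\mathtt{SDP}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Ib}{\mathbf{I}}

\title{The Exact Approximability of Label Embedding\\ from Aggregated Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
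When labels are observed only on groups of samples, a label can be represented by the unit vector that maximizes the sum, over its positive groups, of the largest inner product with a member of the group. This estimator underlies the EAGLE method for extreme classification, which approximates it by local search. We determine how well it can be approximated in polynomial time. For every group size $g\ge2$ the answer is
$\alpha_g=\frac{\sqrt g}{g-1}\,\E\max_{i\le g}Z_i$,
where the $Z_i$ are independent standard Gaussians. Rounding a semidefinite program attains every ratio below $\alpha_g$, and every ratio above it is NP-hard, even for unit-norm samples. Equivalently, we find the sharp little Grothendieck inequality, with matching hardness, for every alphabet size; the classical constant $\pi/2$ is $\alpha_2^{-2}$. The main tool is a sharp comparison between the expected maximum of an arbitrary random vector and that of a Gaussian vector with the same second moments.
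\end{abstract}

\section{Introduction}

Training data for extreme multi-label classification often carries labels on groups of samples rather than on the samples themselves. Shen, Yu, Sanghavi and Dhillon~\cite{SYSD20} handle such data with a method called EAGLE. It computes an embedding for each label and then gives the label, within each positive group, to the sample nearest to that embedding. If the positive groups of a label are $\{\xb_{j,1},\dots,\xb_{j,g}\}\subset\R^d$ for $j\in[m]$, the embedding is defined as a maximizer of
\begin{equation}\label{eq:F}
F(\eb)=\sum_{j=1}^m\max_{i\in[g]}\ip{\xb_{j,i}}{\eb}\qquad\text{subject to }\|\eb\|=1.
\end{equation}

The recovery guarantee in \cite{SYSD20} is for the exact maximizer. Its authors note that there are exponentially many ways to choose a sample from each group, and they use an iterative method in its place. This leaves a basic question: \emph{how much of the optimum of (\ref{eq:F}) can an efficient algorithm guarantee, as a function of the group size?} For $g=1$ the normalized sum of the samples is optimal, so any loss is a computational cost of aggregation.

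We answer the question for every $g$. Let $M_g$ be the expected maximum of $g$ independent standard Gaussians, and put
\begin{equation}\label{eq:alpha}
\alpha_g=\frac{\sqrt g}{g-1}\,M_g=(1+o(1))\sqrt{\frac{2\log g}{g}} .
\end{equation}
Table~\ref{tab:alpha} lists some values. The contributions are the following.
\begin{itemize}
\item We give a randomized algorithm with ratio arbitrarily close to $\alpha_g$. It rounds a semidefinite program with a Gaussian vector whose mean is shrunk by the factor $\alpha_g$, and its running time is polynomial in all parameters, including $g$ (\textbf{Section~\ref{sec:alg}}).
\item We prove the sharp Gaussian comparison inequality behind this guarantee, and show that any better ratio is NP-hard (\textbf{Section~\ref{sec:analysis}}).
\item We deduce that $\alpha_g^{-2}$ is both the integrality gap and the approximation threshold for maximizing a positive semidefinite form over an alphabet of size $g$ (\textbf{Section~\ref{sec:ext}}).
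\end{itemize}

\begin{table}[h]
\centering
\caption{The optimal ratio. Group sizes $4$, $10$ and $50$ appear in the experiments of \cite{SYSD20}.}\label{tab:alpha}
\begin{tabular}{lccccc}
\toprule
$g$ & 2 & 3 & 4 & 10 & 50\\
\midrule
$\alpha_g$ & 0.798 & 0.733 & 0.686 & 0.541 & 0.325\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Learning from aggregated labels.}
The search for a point near some member of every positive group goes back to diverse density~\cite{ML98}. The form (\ref{eq:F}) is from \cite{SYSD20}, and Levien~\cite{Lev26} studies hard-assignment iterations in a related multi-instance model. These works concern statistical models of the data, and we know of no worst-case analysis of (\ref{eq:F}) in this literature.

\paragraph{The little Grothendieck problem.}
For groups of the form $\{\xb_j,-\xb_j\}$, problem (\ref{eq:F}) asks for an $\ell_2\to\ell_1$ operator norm. The inequality of Grothendieck and Rietz~\cite{Rie74}, made algorithmic by Nesterov~\cite{Nes98}, gives the ratio $\sqrt{2/\pi}=\alpha_2$. Bri\"et, Regev and Saket~\cite{BRS15}, building on \cite{GRSW12}, proved the matching NP-hardness. The threshold for $g=2$ is therefore known, and to our knowledge it was not known for any larger $g$. Our hardness proof is the reduction of \cite{BRS15} with random signs replaced by random vertices of a simplex. Most of the new work is in showing that an algorithm meets this bound on all inputs.

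\paragraph{Larger alphabets.}
The closest results are those of Khot and Naor~\cite{KN09,KN13} on kernel clustering. This is the special case $\xb_{j,i}=\ab_j\otimes\mathbf b_i$, in which all groups have the same shape. Assuming $\sum_j\ab_j=0$, they express the Unique Games threshold for each shape as a Gaussian partition problem; see \cite{Hei26} for recent work. For three orthonormal $\mathbf b_i$ their threshold for the squared objective is $16\pi/27=\alpha_3^{-2}$, so Unique Games hardness at $g=3$ follows from \cite{KN09}. However, kernel clustering has a constant-factor approximation for all $g$, whereas $\alpha_g\to0$. Our algorithm needs neither a common shape nor centering. Bhattiprolu, Lee and Naor~\cite{BLN21} relate quadratic maximization over general convex bodies to type and cotype, without sharp constants. A ratio of order $\log g/g$ is known for 2-CSPs over $[g]$~\cite{KKT16}, where payoffs are nonnegative. Our payoffs $\ip{\xb_{j,i}}{\xb_{j',i'}}$ have both signs.

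\paragraph{Others.}
Ambrus~\cite{Amb12} proved that $\E\max_i|a_iZ_i|$ is minimized over unit vectors $\ab$ by equal weights, which is a symmetric and centered relative of our Theorem~\ref{thm:compare}. Mulgund~\cite{Mul26} showed that the regular simplex \emph{maximizes} the expected Gaussian maximum when all variances are one. The largest expected maximum compatible with two given moments is the value of a semidefinite program~\cite{MNTT12}. Our proof uses exponential clocks, a familiar device for rounding linear programs~\cite{BNS13}, here driven by Gaussian coordinates.

\section{Problem Setup and Preliminaries}

\paragraph{Formulation.}
Embeddings of different labels are computed separately, so we fix one label. An instance consists of rational vectors $\xb_{j,i}\in\R^d$ for $j\in[m]$ and $i\in[g]$. Smaller groups can be padded by repeating a sample, so $g$ is only an upper bound on the group size. We regard $F$ as a positively homogeneous function on $\R^d$. Exchanging the order of maximization gives
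\begin{equation}\label{eq:opt}
\OPT:=\max_{\|\eb\|=1}F(\eb)=\max_{\sigma\in[g]^m}\Big\|\sum_{j}\xb_{j,\sigma_j}\Big\| .
\end{equation}
An algorithm has ratio $\alpha$ if it returns a unit vector with $F(\eb)\ge\alpha\cdot\OPT$.

\paragraph{Deficiency of local search.}
The routine GRLR of \cite{SYSD20} starts at the normalized sum of all samples. It repeatedly selects the best sample in each group and moves toward the sum of the selected samples. It has no positive ratio, even for unit vectors in the plane. For small $\theta>0$, take the two groups
\[
\{(\sin\theta,\cos\theta),\,(0,-1)\},\qquad\{(\sin\theta,-\cos\theta),\,(0,1)\}.
\]
The starting point is $(1,0)$. It selects the first sample in each group, so it is a fixed point, with value $2\sin\theta$. But $F(0,1)=1+\cos\theta$.

\section{Algorithms}\label{sec:alg}

We use the standard relaxation of (\ref{eq:opt}), which replaces the indicator of $\sigma_j=i$ by a vector $\ub_{j,i}$:
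\begin{equation}\label{eq:sdp}
\begin{gathered}
\SDP:=\max\ \|\Ub\|_F,\qquad\text{where }\Ub=\sum_{j,i}\xb_{j,i}\ub_{j,i}^\top,\\
\text{subject to}\quad\|\ub_0\|=1,\qquad\sum_i\ub_{j,i}=\ub_0,\qquad\ip{\ub_{j,i}}{\ub_{j,i'}}=0\quad(j\in[m],\ i\ne i').
\end{gathered}
\end{equation}
The constraints and $\|\Ub\|_F^2$ are linear in the Gram matrix of the $\ub$'s. Scalar solutions give $\SDP\ge\OPT$.

We round by applying $\Ub$ to a random vector $\wb$ with $\E\wb\wb^\top=\Ib$. A centered $\wb$ is unsuitable, because translating a group adds a linear term to $F$, and such a term averages to zero. We use
\begin{equation}\label{eq:w}
\wb\sim\mathcal N\big(\alpha_g\ub_0,\ \Ib-\alpha_g^2\ub_0\ub_0^\top\big),
\end{equation}
which retains exactly the fraction $\alpha_g$ of every linear term. This gives Algorithm~\ref{alg:main}.

\begin{algorithm}[h]
\caption{\textsc{Shifted Gaussian Rounding}}\label{alg:main}
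\begin{algorithmic}
\STATE \textbf{Inputs:} samples $\xb_{j,i}$, and $\varepsilon,\delta\in(0,1/2)$.
\STATE Find a feasible solution of (\ref{eq:sdp}) with $\|\Ub\|_F\ge(1-\varepsilon)\SDP$.
\STATE If $\Ub=0$, return any unit vector.
\FOR{$t=1,\dots,\lceil4g\varepsilon^{-2}\log(1/\delta)\rceil$}
\STATE Draw $\wb$ from (\ref{eq:w}) and set $\eb^t\leftarrow\Ub\wb/\|\Ub\wb\|$.
\ENDFOR
\STATE \textbf{Return:} the $\eb^t$ with the largest $F(\eb^t)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.}
The semidefinite program has a matrix variable of order $mg+1$ and sees the features only through their Gram matrix. Here $m$ counts the positive groups of a single label. Each draw then takes a matrix--vector product and one evaluation of $F$. The output can replace the initialization of GRLR, and the guarantee is preserved by keeping the best iterate.

\section{Analysis}\label{sec:analysis}

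We first state the comparison inequality, which analyzes the rounding on one group. We then state the guarantee for Algorithm~\ref{alg:main} and the matching lower bound. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:compare}
Let $g\ge2$ and let $X$ be any random vector in $\R^g$ with finite second moments. Let $G$ be the Gaussian vector with $\E G=\alpha_g\E X$ and $\E GG^\top=\E XX^\top$. Then
\[
\E\max_iG_i\ \ge\ \alpha_g\,\E\max_iX_i .
\]
Equality holds for $X_i=g\,\ind{J=i}-1$ with $J$ uniform on $[g]$.
\end{theorem}

For centered vectors, this says that replacing a distribution by the Gaussian with the same covariance keeps at least the fraction $\alpha_g$ of the expected maximum. The worst distribution is uniform on the vertices of a regular simplex. The factor on the mean is forced, as the constant vectors $X=\pm(1,\dots,1)$ show.

The difficulty is that the maximizing coordinate of $X$ may have an arbitrary law $p$. We couple $G$ with the winner of a race between exponential clocks. The rates of the clocks are a nonlinear reweighting $q$ of $p$, and the Gaussian moments of the winning events have a closed form. That uniform $p$ is the worst case then follows from a concave interpolation of $g\mapsto\alpha_g^{-2}$. When $\E X\ne0$, the difference between $q$ and $p$ causes a bias. Concavity also pays for this bias when $g\ge4$, and a quantitative form of concavity does so when $g=3$.

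\begin{theorem}\label{thm:alg}
For $g\ge2$, every instance satisfies $\alpha_g\SDP\le\OPT\le\SDP$, and the constant $\alpha_g$ cannot be increased. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a unit vector $\eb$ with
\[
F(\eb)\ge(1-2\varepsilon)\,\alpha_g\,\SDP\ge(1-2\varepsilon)\,\alpha_g\,\OPT .
\]
\end{theorem}

Theorem~\ref{thm:alg} makes no assumption on noise, separation or the way groups are formed. The next result shows that no other efficient method does better in the worst case.

\begin{theorem}\label{thm:hard}
For all fixed $g\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $\OPT$ within the ratio $\alpha_g+\varepsilon$. This holds even when every sample has unit norm.
\end{theorem}

With unit norms, the inner products in (\ref{eq:F}) are cosine similarities, as in \cite{SYSD20}.

\section{Extensions}\label{sec:ext}

\paragraph{A little Grothendieck inequality for every alphabet.}
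Every positive semidefinite matrix is a Gram matrix. Squaring (\ref{eq:opt}) therefore turns Theorems~\ref{thm:alg} and~\ref{thm:hard} into the following statement.

\begin{corollary}
Let $A\succeq0$ have rows and columns indexed by $[m]\times[g]$. All vectors $\ub_{j,i}$ feasible for (\ref{eq:sdp}) satisfy
\[
\sum_{j,i,j',i'}A_{(j,i),(j',i')}\ip{\ub_{j,i}}{\ub_{j',i'}}\ \le\ \frac{(g-1)^2}{gM_g^2}\ \max_{\sigma\in[g]^m}\sum_{j,j'}A_{(j,\sigma_j),(j',\sigma_{j'})} .
\]
The constant is optimal, and approximating the maximum within any smaller constant factor is NP-hard.
\end{corollary}

\paragraph{Assignments and kernels.}
Selecting in each group the sample with the largest inner product with $\eb$, as EAGLE does, gives an assignment with $\|\sum_j\xb_{j,\sigma_j}\|\ge F(\eb)$. Only inner products between samples are needed, so the guarantee holds in any kernel feature space. In particular it applies to kernel clustering without the centering assumption of \cite{KN13}.

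\section{Conclusions \& Discussion}

Aggregating labels over groups of size $g$ lowers the best polynomial-time ratio for the label embedding from $1$ to exactly $\alpha_g$. This is a worst-case statement about the objective (\ref{eq:F}). We ran no experiments and make no claim about classification accuracy. Two questions remain. Our hard instances have features of both signs, so what is the threshold for nonnegative features such as tf-idf? And can $\alpha_g$ be approached in time nearly linear in the number of nonzero feature entries?

\begin{thebibliography}{GRSW12}
\bibitem[Amb12]{Amb12} G.~Ambrus. Extremal cross-polytopes and Gaussian vectors. arXiv:1208.5923, 2012.
\bibitem[BLN21]{BLN21} V.~Bhattiprolu, E.~Lee and A.~Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. In \emph{STOC}, 2021.
\bibitem[BNS13]{BNS13} N.~Buchbinder, J.~Naor and R.~Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In \emph{STOC}, 2013.
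\bibitem[BRS15]{BRS15} J.~Bri\"et, O.~Regev and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. In \emph{FOCS}, 2015. arXiv:1412.4413.
\bibitem[DN03]{DN03} H.~A. David and H.~N. Nagaraja. \emph{Order Statistics}. Wiley, third edition, 2003.
\bibitem[GRSW12]{GRSW12} V.~Guruswami, P.~Raghavendra, R.~Saket and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. In \emph{SODA}, 2012.
\bibitem[Hei26]{Hei26} S.~Heilman. On the propeller conjecture. arXiv:2610.32158, 2026.
\bibitem[KKT16]{KKT16} G.~Kindler, A.~Kolla and L.~Trevisan. Approximation of non-Boolean 2CSP. In \emph{SODA}, 2016.
\bibitem[KN09]{KN09} S.~Khot and A.~Naor. Approximate kernel clustering. \emph{Mathematika}, 55, 2009.
\bibitem[KN13]{KN13} S.~Khot and A.~Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. \emph{Random Structures \& Algorithms}, 42, 2013. arXiv:0906.4816.
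\bibitem[Lev26]{Lev26} E.~Levien. EM-based iterations for multiple instance learning on a query-value model. arXiv:2607.17404, 2026.
\bibitem[ML98]{ML98} O.~Maron and T.~Lozano-P\'erez. A framework for multiple-instance learning. In \emph{Advances in Neural Information Processing Systems}, 1998.
\bibitem[MNTT12]{MNTT12} V.~K. Mishra, K.~Natarajan, H.~Tao and C.-P. Teo. Choice prediction with semidefinite optimization when utilities are correlated. \emph{IEEE Transactions on Automatic Control}, 57, 2012.
\bibitem[Mul26]{Mul26} A.~Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.
\bibitem[Nes98]{Nes98} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9, 1998.
\bibitem[Pr\'e73]{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
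\bibitem[Rie74]{Rie74} R.~E. Rietz. A proof of the Grothendieck inequality. \emph{Israel Journal of Mathematics}, 19, 1974.
\bibitem[SYSD20]{SYSD20} Y.~Shen, H.-F. Yu, S.~Sanghavi and I.~Dhillon. Extreme multi-label classification from aggregated labels. arXiv:2004.00198, 2020.
\end{thebibliography}

\appendix

\section{Clarifications}

\paragraph{Notations.}
We write $\varphi$ and $\Phi$ for the density and distribution function of a standard Gaussian $Z$, and $\bar\Phi=1-\Phi$. The variable $T$ is exponential with mean one. Define $\rho$, $b$ and $K$ on $(0,\infty)$ by
\[
\rho\big(-\log\bar\Phi(x)\big)=\frac{\varphi(x)}{\bar\Phi(x)}=\E[Z\mid Z>x],\qquad b(q)=\E\rho(qT),\qquad K(s)=\frac1{s\,b(1/s)^2}.
\]
Put $K_g=\alpha_g^{-2}$; Lemma~\ref{lem:race} shows that $K_g=K(g)$. The function $\psi(u)=u(1-u)/(1+u)$ is concave on $[0,1]$, with maximum $3-2\sqrt2$.

\paragraph{Quoted results.}
We use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{Pre73}. The classical values $M_2=\pi^{-1/2}$, $M_3=\frac32\pi^{-1/2}$ and $M_4=6\pi^{-3/2}\arctan\sqrt2$ (see \cite{DN03}) give
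\begin{equation}\label{eq:values}
K_2=\frac\pi2=1.5707\ldots,\qquad K_3=\frac{16\pi}{27}=1.8616\ldots,\qquad K_4=2.1234\ldots
\end{equation}

A Smooth Label Cover instance is a regular graph $(V,E)$ with a map $\pi_{f,v}:[n]\to[k]$ for each edge $f$ and each endpoint $v$ of $f$. A labeling $\ell:V\to[n]$ satisfies $f=(v,v')$ if $\pi_{f,v}(\ell(v))=\pi_{f,v'}(\ell(v'))$.

\begin{theorem}[\cite{GRSW12}; Theorem 2.1 of \cite{BRS15}]\label{thm:slc}
For all $\zeta,\theta>0$ there are integers $n,k$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish fully satisfiable instances from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have the following properties.
\begin{itemize}
\item[(i)] For each $v$ and $i\ne i'$, at most a $\theta$ fraction of the edges $f$ at $v$ have $\pi_{f,v}(i)=\pi_{f,v}(i')$.
\item[(ii)] Every fiber of every $\pi_{f,v}$ has at most $t$ elements.
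\item[(iii)] For every $c>0$, any $c|V|$ vertices span at least $(c^2/2)|E|$ edges.
\end{itemize}
\end{theorem}

\section{Proofs}\label{app:proofs}

\subsection{A race with Gaussian clocks}

\begin{lemma}\label{lem:race}
Let $q$ be a probability vector on $[g]$ with positive entries, and let $Z_1,\dots,Z_g$ be independent standard Gaussians. Let $I$ be the index minimizing $-\log\Phi(Z_i)/q_i$. Then
\[
\Pr(I=i)=q_i,\qquad\E\big[Z_k\ind{I=i}\big]=b(q_k)\big(\ind{i=k}-q_i\big).
\]
In particular, $K(g)=\alpha_g^{-2}$.
\end{lemma}

\begin{proof}
The variables $-\log\Phi(Z_i)/q_i$ are independent exponentials with rates $q_i$. Their minimum $T$ is therefore exponential with mean one and independent of $I$, and $I$ has law $q$. Condition on $T$ and on $I=i$. For $k\ne i$, the variable $-Z_k$ is then a standard Gaussian conditioned to exceed the point $x$ with $-\log\bar\Phi(x)=q_kT$, so its mean is $\rho(q_kT)$. This proves the formula for $k\ne i$. The case $k=i$ follows from $\E Z_k=0$.

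For uniform $q$, the index $I$ maximizes $Z_i$. Hence $M_g=(g-1)b(1/g)$, that is, $\alpha_g^2=g\,b(1/g)^2$.
\end{proof}

\subsection{Concavity of $K$}

We first prove a differential inequality for $\rho$ and then average it.

\begin{lemma}\label{lem:hazard}
The function $\gamma_0(t)=2t\rho'(t)/\rho(t)-1$ satisfies $0<\gamma_0<1$ and $0\le-t\gamma_0'(t)\le\psi(\gamma_0(t))$.
\end{lemma}

\begin{proof}
For $x\in\R$ put
\[
t=-\log\bar\Phi(x),\quad h=\frac{\varphi(x)}{\bar\Phi(x)},\quad\mu=h-x,\quad v=1-h\mu,\quad\kappa=1-\frac v{\mu^2},\quad R=\frac{1-v}v .
\]
Here $\mu$ and $v$ are the mean and variance of $Z-x$ given $Z>x$. Thus $\mu>0$, $0<v<1$, $\kappa<1$ and $R>0$. The derivatives in $x$ are $t'=h$, $h'=h\mu$ and $\mu'=-v$. With $D=\mu^{-1}\,d/dx$ they give $Dv=-(1-v)\kappa$, and hence
\begin{equation}\label{eq:ode}
DR=\kappa R(1+R),\qquad D\kappa=-(1-\kappa)W,\qquad\text{where }W=2(1-\kappa)-\kappa R.
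\end{equation}
As $x\to-\infty$ we have $\mu\to\infty$, so $\kappa\to1$. As $x\to+\infty$, the expansion of Mills' ratio gives $\mu=x^{-1}-2x^{-3}+10x^{-5}+O(x^{-7})$ and $v=x^{-2}-6x^{-4}+O(x^{-6})$. So in that limit $\kappa\to0$ and $\kappa R\to2$.

\emph{Step 1: $\kappa$ is positive and decreasing.}
Wherever $\kappa\le0$, (\ref{eq:ode}) gives $D\kappa<0$. After such a point $\kappa$ would be negative and decreasing, contrary to $\kappa\to0$. So $\kappa>0$. Wherever $W\le0$ we have $D\kappa\ge0$, and so $DW=-(2+R)D\kappa-\kappa\,DR<0$. After such a point $W$ would stay negative and $\kappa$ would increase, again contrary to $\kappa\to0$. So $W>0$.

\emph{Step 2: a bound on the rate of decrease.} We claim that
\begin{equation}\label{eq:rate}
-D\kappa\le2C\kappa(1-\kappa)^2,\qquad\text{with $C=1$ if $\kappa\le\tfrac34$, and $C=\tfrac43$ if $\kappa>\tfrac34$.}
\end{equation}
The second case follows from $W\le2(1-\kappa)$. For the first, let $P=\kappa R/(1-\kappa)^2$. By (\ref{eq:ode}),
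\[
D\log P=\kappa(4\kappa-3)+(P-2)\frac{(1-\kappa)^2(1+2\kappa)}\kappa .
\]
Suppose $\kappa\le\frac34$ and $P<2$ at some point. Since $\kappa$ decreases, $P$ would decrease from that point on, contrary to $P\to2$. So $\kappa\le\frac34$ implies $P\ge2$, which is $W\le2\kappa(1-\kappa)$.

\emph{Step 3: reformulation.}
Regard $\kappa$ as a function of $t$, and let $\bar\kappa\in(0,1)$ be its average over $(0,t)$. We have $d(h/\mu)/dt=2-\kappa$, and $h/\mu\to0$ as $t\to0$. Thus $Dt=h/\mu=t(2-\bar\kappa)$. Since $\rho(t)=h$ and $\rho'(t)=\mu$, we get
\begin{equation}\label{eq:kbar}
\gamma_0=\frac{\bar\kappa}{2-\bar\kappa},\qquad-t\frac{d\gamma_0}{dt}=\frac{2(\bar\kappa-\kappa)}{(2-\bar\kappa)^2},\qquad D\bar\kappa=(2-\bar\kappa)(\kappa-\bar\kappa).
\end{equation}
Step 1 gives $\bar\kappa\ge\kappa$, so only the upper bound $-t\gamma_0'\le\psi(\gamma_0)$ remains. By (\ref{eq:kbar}) it is equivalent to $\kappa\ge f(\bar\kappa)$, where $f(y)=y^2(3-y)/2$ is an increasing bijection of $[0,1]$.

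\emph{Step 4: comparison.}
Let $y=f^{-1}(\kappa)$ and $z=1-y$. We must show $\bar\kappa\le y$. We have $1-\kappa=z(3-z^2)/2$, and
\[
2\kappa(1-\kappa)^2=\tfrac14y^2z^2(2+z)(3-z^2)^2,\qquad f'(y)(2-y)(y-\kappa)=\tfrac34y^2z(1+z)^3 .
\]
We check that $C\,z(2+z)(3-z^2)^2\le3(1+z)^3$ in both cases of (\ref{eq:rate}). If $C=1$, the right side minus the left side is
\[
3-9z+15z^3+6z^4-2z^5-z^6\ \ge\ 3(1-3z+5z^3)\ \ge\ 3(1-2/\sqrt5)>0 .
\]
If $C=\frac43$, then $z(3-z^2)<\frac12$ forces $z<0.18$. The difference is then at least $3(1+z)^3-12z(2+z)=3(1-5z-z^2+z^3)>0$.

Now (\ref{eq:rate}) yields $Dy\ge(2-y)(\kappa-y)$. Subtracting this from the last identity in (\ref{eq:kbar}),
\[
D(\bar\kappa-y)\le-(\bar\kappa-y)(2+\kappa-\bar\kappa-y).
\]
So $\bar\kappa-y$ is decreasing wherever it is positive. If it were positive at some point, it would be larger at all earlier points. This is impossible, because $\bar\kappa$ and $y$ both tend to $1$ as $x\to-\infty$.
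\end{proof}

\begin{lemma}\label{lem:K}
The function $\gamma(s)=sK'(s)/K(s)$ satisfies $0<\gamma<1$ and $0\le s\gamma'(s)\le\psi(\gamma(s))$. Consequently $K$ is increasing and concave, $1<K_g\le g$ for $g\ge2$, and $b$ is an increasing bijection of $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $K(s)^{-1/2}=\E[\sqrt s\,\rho(T/s)]$. The derivative of the logarithm of the integrand with respect to $\log s$ is $-\gamma_0(T/s)/2$. Since $\gamma_0$ and $t\gamma_0'$ are bounded, we may differentiate twice under the expectation. Let $\E_s$ and $\mathrm{Var}_s$ refer to the law of $t=T/s$ reweighted in proportion to $\rho(t)$. Then
\[
\gamma(s)=\E_s\gamma_0(t),\qquad s\gamma'(s)=\E_s[-t\gamma_0'(t)]-\tfrac12\mathrm{Var}_s\,\gamma_0(t)\le\E_s\psi(\gamma_0(t))\le\psi(\gamma(s)),
\]
by Lemma~\ref{lem:hazard} and Jensen's inequality. For the lower bound, write
\[
K(e^\sigma)^{-1/2}=\int_\R\exp(\sigma/2+\tau-e^\tau)\,\rho(e^{\tau-\sigma})\,d\tau .
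\]
The integrand is jointly log-concave because $\gamma_0$ is nonincreasing. By Pr\'ekopa's theorem, $\log K(e^\sigma)$ is convex, so $\gamma'\ge0$.

Concavity follows from $s^2K''/K=s\gamma'-\gamma(1-\gamma)\le0$. The bounds on $K_g$ hold because $K$ increases, $K(s)/s$ decreases and $K_2=\pi/2$. Finally, $qb'(q)/b(q)=(1+\gamma(1/q))/2$ lies in $(\frac12,1)$, which gives the claim about $b$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $g\ge3$ and let $q$ be a probability vector on $[g]$ with positive entries. Put $y_i=K(1/q_i)/K_g$, $L=\sum_iq_i/y_i$ and $N=\sum_iq_iy_i$. Then
\begin{equation}\label{eq:scalar}
1-\frac1{LN}\le(K_g-1)(L-1).
\end{equation}
\end{lemma}

\begin{proof}
The numbers $s_i=1/q_i$ have mean $g$ under $q$, so concavity of $K$ gives $N\le1$. Cauchy--Schwarz gives $LN\ge1$, so $L\ge1$. Since $1-1/(LN)\le\log(LN)\le(L-1)+(N-1)$, a sufficient condition for (\ref{eq:scalar}) is
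\begin{equation}\label{eq:suff}
1-N\ge(2-K_g)(L-1).
\end{equation}
For $g\ge4$ this holds because $K_g\ge K_4>2$. From now on $g=3$.

\emph{Case 1: some $q_i\ge\frac12$.}
Then $q$ majorizes $(\frac12,\frac14,\frac14)$. The function $u\mapsto uK(1/u)$ is concave because $K$ is. Karamata's inequality and (\ref{eq:values}) give
\[
N\le\frac{K_2+K_4}{2K_3}<0.993<\frac{4(K_3-1)}{K_3^2}.
\]
Therefore $(K_3-1)L+1/(LN)\ge2\sqrt{(K_3-1)/N}\ge K_3$, which is (\ref{eq:scalar}).

\emph{Case 2: all $s_i>2$.}
Let $y(s)=K(s)/K_3$, and let $\Gamma(s)=1+y'(3)(s-3)-y(s)$ be the gap between $y$ and its tangent at $3$. We show that
\begin{equation}\label{eq:gap}
\Gamma\ge c\,\frac{(y-1)^2}y\quad\text{for }s\ge2,\qquad\text{where }c=\frac{2-K_3}{K_3-1}<0.161 .
\end{equation}
Averaging (\ref{eq:gap}) over the $s_i$ with weights $q_i$ gives $1-N\ge c(N+L-2)$, which rearranges to (\ref{eq:suff}).

To prove (\ref{eq:gap}), put $\omega=(1-\gamma)/(1+\gamma)$ and use $y$ as the variable. The definition of $\Gamma$ and the bound $s\gamma'\le\gamma\omega$ of Lemma~\ref{lem:K} give
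\begin{equation}\label{eq:three}
\frac{d\Gamma}{dy}=\frac{y'(3)}{y'(s)}-1,\qquad\frac{d\log y'(s)}{d\log y}\le-\omega,\qquad\frac{d\log\omega}{d\log y}\ge-\frac2{(1+\gamma)^2}\ge-2 .
\end{equation}
The integral of $\gamma$ over $\log s\in[\log2,\log3]$ is $\log(K_3/K_2)=\log(32/27)$. Since $s\gamma'\le3-2\sqrt2$,
\[
\gamma(3)\le\frac{\log(32/27)}{\log(3/2)}+\frac{3-2\sqrt2}2\log\frac32<0.454<\frac5{11}.
\]
Thus $\omega(3)\ge\frac38$.

For $s\ge3$, the last bound in (\ref{eq:three}) gives $\omega\ge\frac38y^{-2}$. Hence
\[
\frac{d\Gamma}{dy}\ge\log\frac{y'(3)}{y'(s)}\ge\int_1^y\frac38u^{-3}\,du=\frac3{16}(1-y^{-2}).
\]
Integrating gives $\Gamma\ge\frac3{16}(y-1)^2/y$, and $\frac3{16}>c$.

For $2\le s\le3$ we have $\omega\ge\frac38$, because $\gamma$ is nondecreasing. So $y'(3)/y'(s)\le y^{3/8}$. With $z=1-y\in[0,\frac5{32}]$, the binomial series gives
\[
\Gamma\ge\int_y^1(1-u^{3/8})\,du\ge\frac3{16}z^2+\frac5{128}z^3 .
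\]
The function $(\frac3{16}+\frac5{128}z)(1-z)$ is decreasing and exceeds $0.163$ at $z=\frac5{32}$. This proves (\ref{eq:gap}).
\end{proof}

\subsection{The comparison inequality and the algorithm}

\begin{lemma}\label{lem:key}
Let $g\ge2$, and let $\ub_1,\dots,\ub_g\in\R^r$ be pairwise orthogonal vectors whose sum $\ub_0$ has unit norm. Let $\wb$ have the law (\ref{eq:w}). Then for all $\vb_1,\dots,\vb_g\in\R^r$,
\[
\E\max_i\ip{\vb_i}{\wb}\ge\alpha_g\sum_i\ip{\vb_i}{\ub_i}.
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_g$.

\emph{The case $g=2$.}
For a unit vector $\vb$, the variable $|\ip\vb\wb|$ has the law of $|a+\sqrt{1-a^2}\,Z|$ for some $a\in[0,1)$. The derivative of its mean in $a$ is $2\Phi(x)-1-2x\varphi(x)\ge0$, where $x=a/\sqrt{1-a^2}$. So its mean is at least $\E|Z|=\alpha$. Therefore
\[
\E\max_i\ip{\vb_i}\wb=\tfrac12\E\ip{\vb_1+\vb_2}\wb+\tfrac12\E|\ip{\vb_1-\vb_2}\wb|\ge\tfrac\alpha2\ip{\vb_1+\vb_2}{\ub_1+\ub_2}+\tfrac\alpha2\|\vb_1-\vb_2\| .
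\]
Since $\ub_1-\ub_2$ is a unit vector, $\|\vb_1-\vb_2\|\ge\ip{\vb_1-\vb_2}{\ub_1-\ub_2}$, and the claim follows.

\emph{The case $g\ge3$.}
The numbers $p_i=\|\ub_i\|^2$ sum to one. By enlarging the space and using continuity, we may assume that they are all positive. We will couple $\wb$ with a random index $I$ so that
\begin{equation}\label{eq:coupling}
\E[\wb\,\ind{I=i}]=\alpha\ub_i\qquad\text{for all }i.
\end{equation}
The lemma then follows from $\max_i\ip{\vb_i}\wb\ge\ip{\vb_I}\wb$.

Since $b$ is an increasing bijection of $(0,\infty)$, there is $\lambda>0$ for which the numbers $q_i=b^{-1}(\sqrt{\lambda p_i})$ sum to one. In the notation of Lemma~\ref{lem:scalar} we have $\lambda p_i=b(q_i)^2=\alpha^2q_i/y_i$. Hence
\[
\lambda=\alpha^2L,\qquad\sum_iq_i^2/p_i=LN .
\]
Take $\mathbf Z=(Z_1,\dots,Z_g)$ and $I$ from Lemma~\ref{lem:race} with these rates. Let $\Sigma=\Ib-\alpha^2\ub_0\ub_0^\top$, so that $\Sigma^{-1}=\Ib+\ub_0\ub_0^\top/(K_g-1)$, and set
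\[
\zb_i=\E[\mathbf Z\,\ind{I=i}],\qquad\zb_i'=\alpha\,\Sigma^{-1/2}(\ub_i-q_i\ub_0).
\]

We claim that $\|\sum_ic_i\zb'_i\|\le\|\sum_ic_i\zb_i\|$ for all $c\in\R^g$. Both families sum to zero, so we may add a constant to the $c_i$ and assume $\sum_iq_ic_i=0$. Put $Q=\sum_ip_ic_i^2$ and $\Delta=\sum_ip_ic_i$. Lemma~\ref{lem:race} and the orthogonality of the $\ub_i$ give
\[
\Big\|\sum_ic_i\zb_i\Big\|^2=\sum_kb(q_k)^2c_k^2=\alpha^2LQ,\qquad\Big\|\sum_ic_i\zb'_i\Big\|^2=\alpha^2\Big(Q+\frac{\Delta^2}{K_g-1}\Big).
\]
We can also write $\Delta=\sum_i\big(p_i-\frac{q_i}{LN}\big)c_i$. By Cauchy--Schwarz and Lemma~\ref{lem:scalar},
\[
\Delta^2\le Q\sum_i\frac1{p_i}\Big(p_i-\frac{q_i}{LN}\Big)^2=Q\Big(1-\frac1{LN}\Big)\le(K_g-1)(L-1)Q .
\]
This proves the claim.

By the claim, there is a linear map $\mathbf C:\R^g\to\R^r$ of norm at most one with $\mathbf C\zb_i=\zb_i'$ for all $i$. Let $\mathbf Z'$ be a standard Gaussian vector in $\R^r$, independent of $\mathbf Z$, and define
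\[
\wb=\alpha\ub_0+\Sigma^{1/2}\big(\mathbf C\mathbf Z+(\Ib-\mathbf C\mathbf C^\top)^{1/2}\mathbf Z'\big).
\]
This vector has the law (\ref{eq:w}). Moreover $\E[\wb\,\ind{I=i}]=\alpha q_i\ub_0+\Sigma^{1/2}\zb_i'=\alpha\ub_i$, which is (\ref{eq:coupling}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $\ub_i$ be the indicator that $i$ is the first maximizing coordinate of $X$, and let $\vb_i=X_i$. These functions span a finite-dimensional subspace of $L^2$, and $\ub_0$ is the constant function $1$. Apply Lemma~\ref{lem:key} in this subspace. The variables $G_i=\ip{\vb_i}\wb$ are jointly Gaussian with the required moments, and $\sum_i\ip{\vb_i}{\ub_i}=\E\max_iX_i$.

For $X_i=g\,\ind{J=i}-1$ we have $\max_iX_i=g-1$. We may take $G_i=\sqrt g\,(Z_i-\frac1g\sum_kZ_k)$, whose expected maximum is $\sqrt gM_g=\alpha_g(g-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
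If $\SDP=0$ then $F\equiv0$ and there is nothing to prove. Otherwise take any feasible solution with $S=\|\Ub\|_F>0$. Apply Lemma~\ref{lem:key} to group $j$ with $\vb_i=\Ub^\top\xb_{j,i}$, and sum over $j$:
\[
\E F(\Ub\wb)\ge\alpha_g\sum_{j,i}\xb_{j,i}^\top\Ub\ub_{j,i}=\alpha_gS^2 .
\]
On the other hand, $F(\Ub\wb)\le\OPT\cdot\|\Ub\wb\|$ and $\E\|\Ub\wb\|^2=S^2$. Hence $\alpha_gS\le\OPT$.

Let $\mathcal A$ be the event that $F(\Ub\wb)>(1-\varepsilon)\alpha_gS\|\Ub\wb\|$. Splitting the expectation according to $\mathcal A$ and using Cauchy--Schwarz,
\[
\alpha_gS^2\le(1-\varepsilon)\alpha_gS^2+\OPT\cdot S\sqrt{\Pr(\mathcal A)} .
\]
In the algorithm $S\ge(1-\varepsilon)\SDP\ge\OPT/2$. So $\Pr(\mathcal A)\ge\varepsilon^2\alpha_g^2/4\ge\varepsilon^2/(4g)$, by Lemma~\ref{lem:K}. With probability at least $1-\delta$ some draw falls in $\mathcal A$, and that draw has value at least $(1-\varepsilon)^2\alpha_g\SDP$.

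It remains to show that $\alpha_g$ cannot be increased. For each $j$ independently, take a uniformly random orthonormal $g$-tuple in $\R^d$, and subtract its average to get $\xb_{j,1},\dots,\xb_{j,g}$. As $m\to\infty$, almost surely $F/m$ converges uniformly on the sphere to $M_g/\E\|\mathbf Z\|$, where $\mathbf Z$ is standard Gaussian in $\R^d$. The vectors $\ub_{j,i}=(1/g,\ \xb_{j,i}/\sqrt g)\in\R^{1+d}$ are feasible, because $\ip{\xb_{j,i}}{\xb_{j,i'}}=-1/g$ for $i\ne i'$. Since $\E\sum_i\xb_{j,i}\xb_{j,i}^\top=\frac{g-1}d\Ib$, they give $\|\Ub\|_F/m\to(g-1)/\sqrt{gd}$. Thus $\limsup_m\OPT/\SDP\le\alpha_g\sqrt d/\E\|\mathbf Z\|$, which tends to $\alpha_g$ as $d\to\infty$. Both values are continuous in the samples, so rational instances suffice.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We follow Section~3 of \cite{BRS15}. That reduction is stated for norms and our test function is not symmetric, so we give the full argument.

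\emph{The test.}
For $\omega\in[g]^n$ and $i\in[g]$, let $\xi_{\omega,i}\in\R^n$ have $l$-th coordinate $g\,\ind{\omega_l=i}-1$. With $\omega$ uniform, put
\[
\Lambda(\ab)=\E_\omega\max_i\ip{\xi_{\omega,i}}\ab .
\]
Then $\Lambda=g-1$ at each standard basis vector. The random vector $(\ip{\xi_{\omega,i}}\ab)_{i\in[g]}$ is a sum of $n$ independent centered vectors. Its coordinates sum to zero and its covariance is $\|\ab\|^2(g\Ib-\mathbf 1\mathbf 1^\top)$. In particular $0\le\Lambda(\ab)\le g\|\ab\|$.

Fix $\eta\in(0,1)$. Along any sequence of unit vectors with $\|\ab\|_\infty\to0$, the Lindeberg central limit theorem applies to this random vector. Its second moments are bounded, so $\Lambda(\ab)\to\sqrt gM_g=\alpha_g(g-1)$. Hence there is $\delta>0$, independent of $n$, such that
\begin{equation}\label{eq:clt}
\|\ab\|_\infty\le\delta\|\ab\|\quad\Longrightarrow\quad\Lambda(\ab)\le(\alpha_g+\eta)(g-1)\|\ab\| .
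\end{equation}
Set $\beta=\delta\eta$ and $\zeta=\eta^8\beta^4/64$. With $t=t(\zeta)$ from Theorem~\ref{thm:slc}, set $B=16t^2/(\beta\eta)^2$ and $\theta=\eta^4/(4B^2)$.

\emph{The instance.}
Take a Smooth Label Cover instance with these parameters. Let $H$ be the subspace of all $\ab=(\ab_v)_{v\in V}\in(\R^n)^V$ such that
\[
\sum_{l\in\pi_{f,v}^{-1}(c)}\ab_v(l)=\sum_{l\in\pi_{f,v'}^{-1}(c)}\ab_{v'}(l)\qquad\text{for all edges }f=(v,v')\text{ and all }c\in[k].
\]
Create one group for each pair $(v,\omega)\in V\times[g]^n$. Its $i$-th sample is obtained by placing $\xi_{\omega,i}$ in block $v$ and projecting orthogonally onto $H$. The samples are rational and computable in polynomial time. With $v$ uniform on $V$,
\begin{equation}\label{eq:val}
\frac{\OPT}{g^n\sqrt{|V|}}=\max\big\{\E_v\Lambda(\ab_v):\ \ab\in H,\ \E_v\|\ab_v\|^2\le1\big\}.
\end{equation}

\emph{Completeness.}
If $\ell$ satisfies every edge, let $\ab_v$ be the basis vector with index $\ell(v)$. Then $\ab\in H$, so (\ref{eq:val}) is at least $g-1$.

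\emph{Soundness.}
Suppose every labeling satisfies less than a $\zeta$ fraction of the edges. Let $\ab$ be feasible in (\ref{eq:val}), and let
\[
V_0=\{v:\ \|\ab_v\|_\infty\ge\beta,\ \|\ab_v\|\le1/\eta\}.
\]
We claim that $|V_0|<\eta^2|V|$. Suppose not. For $v\in V_0$, let $A_v$ and $B_v$ be the sets of coordinates at which $|\ab_v|$ is at least $\beta/2$ and $\beta/(4t)$, respectively. Then $|A_v|\le4/(\beta\eta)^2$ and $|B_v|\le B$. By property (iii), $V_0$ spans at least $\eta^4|E|/2$ edges. By property (i), at most $\theta B^2|E|=\eta^4|E|/4$ of these edges $f$ have an endpoint $v$ at which $\pi_{f,v}$ is not injective on $B_v$.

Let $f=(v,v')$ be one of the remaining edges, and choose $l$ with $|\ab_v(l)|\ge\beta$. The other elements of the fiber containing $l$ lie outside $B_v$. By property (ii), the sum of $\ab_v$ over this fiber has absolute value at least $3\beta/4$. The matching fiber at $v'$ has the same sum and contains at most one element of $B_{v'}$, so it contains an element of $A_{v'}$. Now label each $v\in V_0$ independently by a uniform element of $A_v$. The expected fraction of satisfied edges is at least $(\eta^4/4)(\beta\eta)^4/16=\zeta$. This contradiction proves the claim.

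Since $\Lambda(\ab_v)\le g\|\ab_v\|$, each of the following sets contributes at most $g\eta$ to $\E_v\Lambda(\ab_v)$: the set $V_0$, the vertices with $\|\ab_v\|<\eta$, and the vertices with $\|\ab_v\|>1/\eta$. Every other vertex has $\|\ab_v\|_\infty<\beta\le\delta\|\ab_v\|$, so (\ref{eq:clt}) applies to it. Thus (\ref{eq:val}) is at most $(\alpha_g+\eta)(g-1)+3g\eta$. Taking $\eta$ small gives the required gap.

\emph{Unit norms.}
All samples above have norm at most $gn$. Make $R$ copies of each of the $m=g^n|V|$ groups, which multiplies $F$ by $R$. Give each sample in each copy new private coordinates that raise its norm to exactly $gn$. This takes polynomial time, because binary expansion writes any nonnegative rational as a short sum of rational squares. By (\ref{eq:opt}), the new optimum $\OPT'$ satisfies
\[
R^2\,\OPT^2\le(\OPT')^2\le R^2\,\OPT^2+Rm(gn)^2 .
\]
After dividing by $R^2g^{2n}|V|$, the error term is $(gn)^2/(Rg^n)$. A large constant $R$ therefore preserves the gap up to an arbitrarily small loss. Finally, divide all samples by $gn$.
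\end{proof}

\end{document}
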